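\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\LG}{\mathrm{LG}}
\newcommand{\sym}{\mathrm{Sym}(n)}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{rowsp}

\title{Kronecker Indices and Pole Assignment\\ by Symmetric Output Feedback}
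\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
  We consider strictly proper symmetric and Hamiltonian $n\times n$
  transfer functions with prescribed positive Kronecker indices,
  controlled by complex symmetric static output feedback. An explicit
  function of the indices bounds the dimension of the set of assignable
  characteristic polynomials, and a generic system with these indices
  attains the bound. We also determine which indices occur for
  nondegenerate systems. In particular, a generic symmetric system of
  McMillan degree $n(n+1)/2$ with given indices has as many pole
  assigning gains as the degree of the Lagrangian Grassmannian predicts
  if and only if its indices, each reduced by one, are the scores of a
  round robin tournament.
\end{abstract}

\section{Introduction}

The geometric theory of static output feedback describes a system
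mainly by the numbers of its inputs, outputs and states. For a generic
complex system these numbers decide whether the poles can be assigned,
and Brockett and Byrnes~\cite{BB} showed that in the limit case they
also give the number of solutions. Helmke, Rosenthal and
Wang~\cite{HRW} developed the corresponding theory for symmetric gains
$F=F^t$ acting on $n\times n$ transfer functions that are symmetric,
$G(s)^t=G(s)$, or Hamiltonian, $G(-s)^t=G(s)$. Let $\delta$ be the
McMillan degree and let $m$ be the number of free coefficients of the
characteristic polynomial, so that $m=\delta$ in the first case and
$m=\delta/2$ in the second. They proved that a generic system is
generically pole assignable over $\C$ exactly when
$m\leq\binom{n+1}{2}$, and that in the case of equality there are
\begin{equation}\label{dn}
  d(n)=\frac{\binom{n+1}{2}!}{\prod_{i=0}^{n-1}(2i+1)^{n-i}}
\end{equation}
gains. Hillar and Sottile~\cite{HS} obtained analogous results for
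skew-symmetric feedback.

These theorems give no description of the exceptional systems, and a
system with internal structure may well be exceptional. The first
invariants that record such structure are the Kronecker indices
$\kappa_1\geq\dots\geq\kappa_n$. For the systems above they are both
the controllability and the observability indices. The indices of a
generic system differ by at most one, so a statement about generic
systems says nothing about other index lists. Yet the example on which
the count in~\cite{HRW} rests, $\diag(1/s,\dots,1/s^n)$, has the very
unequal indices $n,\dots,1$. It is natural to ask how unequal the
indices may become before gains are lost, and before pole
assignability itself is lost.

For unstructured feedback the indices enter classical sufficient
conditions, such as those of Brasch and Pearson~\cite{BP} and
Kimura~\cite{Ki}. Leventides and Karcanias~\cite{LK} related the pole
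placement map to system invariants, and Rosenthal and
Sottile~\cite{RS} characterized its surjectivity for an individual
system in terms of a central projection. We know of no earlier exact
criterion in terms of the indices for the problem of~\cite{HRW}.

In this paper both questions are answered for strictly proper complex
systems with independent inputs, that is, with $\kappa_n\geq1$. For a
symmetric system the set of assignable polynomials has dimension at
most
$$
\min_{0\leq k\leq n}\left\{\binom{k+1}{2}
  +(k+1)(\kappa_{k+1}+\dots+\kappa_n)\right\},
$$
with equality for a generic system with these indices. The terms $k=0$
and $k=n$ count poles and gain parameters. The others are additional
obstructions, and the list is complete. For $\delta=\binom{n+1}{2}$, a
generic symmetric system with indices $\kappa$ has all $d(n)$ gains if
and only if $\kappa_1-1,\dots,\kappa_n-1$ are the numbers of wins in
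some round robin tournament of $n$ players. The example of~\cite{HRW}
is thus extremal: it belongs to the transitive tournament. Both results
have Hamiltonian versions. There the extremal list is
$\binom{n+1}{2}+1,n,\dots,3,2$, which for $n\geq3$ is more unequal than
the list $2n,\dots,4,2$ obtained by substituting $s^2$ for $s$, and a
new example is needed.

The proof of the dimension formula turns the cokernel of the Jacobian
into an interpolation problem for polynomial matrices. We then use the
splitting of vector bundles on the line, which Martin and
Hermann~\cite{MH} introduced into system theory. Sorting the solutions
of a generic linear problem by their rank and image is a method
familiar from Schofield's work on quivers~\cite{Sch}, and related
secant constructions for Lagrangian subbundles appear in Choe and
Hitching~\cite{CH}.

Real symmetric realizations, the models of $RC$ networks, are not pole
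assignable by real symmetric gains once $\delta>n$, as Mahony and
Helmke~\cite{MaH} showed. For a generic such system with given indices
our formula still gives the dimension of the set that can be reached.
We do not describe the shape of this set. Nor do we compute the number
of complex gains when it lies strictly between $0$ and $d(n)$.

\section{Symmetric and Hamiltonian realizations with given indices}

This section sets up the space of systems with given indices and
computes the Jacobian of the pole placement map. Standard facts on
matrix fractions and canonical forms can be found in~\cite{Ka}. To
treat both symmetries together we put
$$
(\eps,\theta,m)=\begin{cases}
 (1,1,\delta)&\text{in the symmetric case,}\\
 (-1,0,\delta/2)&\text{in the Hamiltonian case,}\end{cases}
$$
and write $M^*(s)=M(\eps s)^t$ for a rational matrix $M$. Note that
$2m-\delta=\theta\delta$.

A strictly proper $G\in\C(s)^{n\times n}$ with minimal realization
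$(A,B,C)$ satisfies $G=G^*$ if and only if there is an invertible
matrix $S$ with
\begin{equation}\label{real}
  S^t=\eps S,\qquad (SA)^t=SA,\qquad C=B^tS;
\end{equation}
see~\cite{HRW} and \cite[Proposition~7]{HS}. In particular, a
Hamiltonian system has even degree. Under \eqref{real} the pair
$(A^t,C^t)$ is similar to $(\eps A,\eps B)$. Hence observability
implies minimality, and the observability and controllability indices
agree. We call them the \emph{Kronecker indices} of $G$. They are also
the row degrees of $D$ in a left coprime factorization $G=D^{-1}N$ with
$D$ row reduced, and we only use factorizations of this kind.

Fix integers $\kappa_1\geq\dots\geq\kappa_n\geq1$ with sum $\delta$,
where $\delta$ is even in the Hamiltonian case. The condition
$\kappa_n\geq1$ means $\rank B=n$, which can be arranged by removing
redundant inputs and outputs. Let $\Sigma_\kappa$ be the set of
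strictly proper $G=G^*$ with these indices. It is defined by rank
conditions on the Hankel matrix, so it is locally closed in the variety
of symmetric, or Hamiltonian, transfer functions of degree $\delta$. It
is invariant under the feedback action $G\mapsto G_F=(I-GF)^{-1}G$ of
the space $\sym$ of complex symmetric matrices.

\begin{prop}\label{irred}
  $\Sigma_\kappa$ is the image of a Zariski open subset of a vector
  space under a morphism.
\end{prop}
\begin{proof}
  Label the standard basis of $\C^\delta$ as $x_{a,i}$, with
  $1\leq a\leq n$ and $1\leq i\leq\kappa_a$. By the dual Brunovsky
  form, a pair $(C,A)$ is observable with indices $\kappa$ if and only
  if $\rank C=n$ and, after a similarity, $Cx_{a,i}=0$ and
  $Ax_{a,i}=x_{a,i+1}$ for $i<\kappa_a$. The triples $(S,H,C)$ with
  $$
  S^t=\eps S,\quad H^t=H,\quad Cx_{a,i}=0,\quad
  Hx_{a,i}=Sx_{a,i+1}\qquad(i<\kappa_a)
  $$
  form a vector space. On the open subset where $\det S\neq0$ and
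  $\rank C=n$, put $A=S^{-1}H$ and $B=S^{-t}C^t$. By \eqref{real} the
  resulting transfer functions are exactly the elements of
  $\Sigma_\kappa$.
\end{proof}

We shall see below that $\Sigma_\kappa$ is nonempty. It is therefore
irreducible, and a property is called \emph{generic in}
$\Sigma_\kappa$ if it holds on a nonempty Zariski open subset.

Call a polynomial \emph{admissible} if it is monic of degree $\delta$
and, in the Hamiltonian case, even. The pole placement map
\begin{equation}\label{chi}
  \chi_G(F)=\det(sI-A-BFC)=\det(sI-A)\det(I-G(s)F)
\end{equation}
sends $\sym$ to the $m$-dimensional affine space of admissible
polynomials.

Let $j\mapsto j'$ be the identity of $\{1,\dots,\delta\}$ if $\eps=1$,
and an involution without fixed points if $\eps=-1$. Let $\cP$ be the
set of all $(\lambda,z)$, where $\lambda_1,\dots,\lambda_\delta$ are
distinct numbers with $\lambda_{j'}=\eps\lambda_j$ and
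$z_1,\dots,z_\delta\in\C^n$ are row vectors, such that for columns
$p\in\C[s]^n$
\begin{equation}\label{poised}
  \deg p_a<\kappa_a\text{ for all }a,\quad
  z_jp(\lambda_j)=0\text{ for all }j\quad\Longrightarrow\quad p=0.
\end{equation}
This is a Zariski open subset of a vector space of dimension
$m+n\delta$. It is nonempty, since we may take $\kappa_a$ of the $z_j$
equal to the $a$th unit vector. For $(\lambda,z)\in\cP$ let
$\cK(\lambda,z)$ be the space of polynomial $n\times n$ matrices $Q$
with
\begin{equation}\label{K}
  Q^*=\eps Q,\qquad \deg Q_{ab}\leq\kappa_a+\kappa_b-2,\qquad
  z_jQ(\lambda_j)=0\ \text{ for all }j.
\end{equation}

Suppose that $G=D^{-1}N\in\Sigma_\kappa$ has $\delta$ distinct poles.
Number them so that $\lambda_{j'}=\eps\lambda_j$, and let $z_j$ span
the left kernel of $D(\lambda_j)$. We call $(\lambda,z)$ \emph{pole
data} of $G$.

\begin{prop}\label{jac}
  \begin{itemize}
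  \item[(1)] Pole data belong to $\cP$, and every point of $\cP$ is
    pole data of some $G\in\Sigma_\kappa$.
  \item[(2)] If $G$ has pole data $(\lambda,z)$, then the Jacobian of
    $\chi_G$ at $F=0$ has rank $m-\dim\cK(\lambda,z)$.
  \end{itemize}
\end{prop}
\begin{proof}
  (1) We have $D^{-1}=\sum_j c_jz_j/(s-\lambda_j)$, where the column
  $c_j$ spans the kernel of $D(\lambda_j)$. If $p$ satisfies the
  hypotheses of \eqref{poised}, then $D^{-1}p$ is both polynomial and
  strictly proper. Thus $p=0$.

  Conversely let $(\lambda,z)\in\cP$. The map
  $p\mapsto(z_jp(\lambda_j))_j$ in \eqref{poised} is bijective. Hence
  all $z_j$ are nonzero, and by adding terms of lower degree to each
  row of $\diag(s^{\kappa_a})$ we obtain a matrix $D$ with
  $z_jD(\lambda_j)=0$ for all $j$. Then $\det D=\prod(s-\lambda_j)$,
  and $D^{-1}$ has an expansion as above. That expansion is a minimal
  realization. So with $C=[c_1\ \cdots\ c_\delta]$ and
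  $\Lambda=\diag(\lambda_j)$, the pair $(C,\Lambda)$ is observable with
  indices $\kappa$. Choose $S=\eps S^t$ with entries $\pm1$ in the
  positions $(j,j')$ and zeros elsewhere. Then $S\Lambda$ is symmetric
  and $G=C(sI-\Lambda)^{-1}S^{-t}C^t$ lies in $\Sigma_\kappa$. The
  matrix $N=DG$ is polynomial, and $D,N$ are coprime because
  $\deg\det D=\delta$.

  (2) Write $G=\sum_jR_j/(s-\lambda_j)$. Then $R_{j'}=\eps R_j^t$, and
  $R_j$ is a nonzero multiple of $c_jc_{j'}^t$. By \eqref{chi} the
  Jacobian has the same rank as the map $F\mapsto(\tr R_jF)_j$. This
  map takes values in the $m$-dimensional space
  $Y=\{\gamma\in\C^\delta\mid\gamma_{j'}=\eps\gamma_j\}$, on which the
  standard bilinear form is nondegenerate. For $\gamma\in Y$ the matrix
  $\sum\gamma_jR_j$ is symmetric. The corank is therefore the dimension
  of $\{\gamma\in Y\mid\sum\gamma_jR_j=0\}$. Equivalently, it is the
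  dimension of the space of matrices
  $$
  H=\sum_j\frac{\gamma_jR_j}{s-\lambda_j}\qquad\text{with}\qquad
  H^*=\eps H,\quad H=O(s^{-2}).
  $$
  For such an $H$ the product $HD^*$ is polynomial, so $Q=DHD^*$
  satisfies \eqref{K}.

  Conversely let $Q$ satisfy \eqref{K} and put $H=D^{-1}Q(D^*)^{-1}$.
  Then $H^*=\eps H$, and $H=O(s^{-2})$ because $D$ is row reduced. The
  matrix $HD^*=D^{-1}Q$ is polynomial, and applying $*$ shows that $DH$
  is polynomial too. Thus $H$ has at most simple poles at the
  $\lambda_j$ and no other poles. Its residue at $\lambda_j$ is
  annihilated by $D(\lambda_j)$ on the left and by $D(\lambda_{j'})^t$
  on the right, so it is a multiple of $R_j$.
\end{proof}

\section{Main results}

As in~\cite{HRW}, we call $G$ \emph{generically pole assignable} if the
image of $\chi_G$ is dense in the space of admissible polynomials. The
questions of the introduction take the following form.

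\begin{prob}
  What is the dimension of the image of $\chi_G$ for a generic
  $G\in\Sigma_\kappa$? If $m=\binom{n+1}{2}$, for which $\kappa$ does
  such a system have $d(n)$ pole assigning gains?
\end{prob}

Put $q_k=\kappa_{k+1}+\dots+\kappa_n$, with $q_n=0$, and define
\begin{equation}\label{mu}
  \mu_k=\binom{k+1}{2}+(k+\theta)q_k,\qquad
  \mu(\kappa)=\min\{m,\mu_1,\dots,\mu_n\}.
\end{equation}
For integers $x\geq0$ let $n_x$ be the number of $a$ with $\kappa_a>x$.
Then $n_0=n$, $\sum_xn_x=\delta$ and $\sum_x\max(n_x-k,0)=q_k$. The
answer to the first question rests on two lemmas.

\begin{lem}\label{comb}
  Let $r_0=r_1\geq r_2\geq\dots\geq0$ be integers with $r_x\leq n_x$
  for all $x$, and suppose that $2\sum_{x\geq1}r_x\geq\delta$. Then
  $$
  \Phi(r):=\binom{r_0+1}{2}+\sum_{x\geq0}(n_x-r_x)(r_{x+1}+\theta)
  \ \geq\ \min\{\mu_1,\dots,\mu_n\}.
  $$
\end{lem}
\begin{proof}
  Say that $r$ \emph{touches} if $r_x=n_x>0$ for some $x\geq1$. Suppose
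  that $r$ does not touch. Let $y\geq1$ be the last index with $r_y>0$,
  and put $b=\sum_{x\geq1}r_x$. Adding $1$ to each of $r_0,\dots,r_y$
  preserves the hypotheses and changes $\Phi$ by
  $$
  r_0+1+\sum_{x<y}(n_x-r_x)-b-y-(y+1)\theta.
  $$
  The sum over $x<y$ is at most $\delta-r_0-b$, so the change is at
  most $\delta-2b+1-y\leq0$. Repeating this step, we may assume that
  $r$ touches.

  We now drop the condition $2\sum_{x\geq1}r_x\geq\delta$ and let $r$
  minimize $\Phi$ among the touching sequences that satisfy the other
  hypotheses. Put $k=r_0\geq1$ and let $y\geq1$ be the last index with
  $r_y=k$. Suppose that $k<n_y$. Then $r$ touches at an index larger
  than $y$, and replacing the common value of $r_0,\dots,r_y$ by $k+1$
  or by $k-1$ gives two more competitors. As a function of this common
  value, $\Phi$ is quadratic with leading coefficient $\frac12-y<0$.
  One of the two competitors therefore has smaller $\Phi$, a
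  contradiction. Hence $k=n_y$, and
  $$
  \Phi(r)\geq\binom{k+1}{2}+(k+\theta)\sum_{x<y}(n_x-k)=\mu_k.
  $$
  This proves the lemma.
\end{proof}

\begin{lem}\label{interp}
  The minimum $\eta$ of $\dim\cK(\lambda,z)$ on $\cP$ equals
  $m-\mu(\kappa)$.
\end{lem}
\begin{proof}
  Let $1\leq k\leq n$. The matrices that satisfy the first two
  conditions in \eqref{K} and vanish outside the upper left $k\times k$
  block form a space of dimension
  \begin{equation}\label{block}
    (k+\theta)(\kappa_1+\dots+\kappa_k)-\binom{k+1}{2}.
  \end{equation}
  In the symmetric case each $j$ imposes at most $k$ conditions on this
  space. In the Hamiltonian case the conditions for $j$ and $j'$ read
  $z_jQ(\lambda_j)=0$ and $Q(\lambda_j)z_{j'}^t=0$, and at most $2k-1$
  of them are independent. In either case there are at most
  $(k+\theta)\delta-m$ conditions, so $\dim\cK(\lambda,z)\geq m-\mu_k$.
  Together with $\eta\geq0$ this gives $\eta\geq m-\mu(\kappa)$.

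  For the opposite inequality we may assume $\eta>0$. The set
  $$
  \cI=\{(\lambda,z,Q)\mid(\lambda,z)\in\cP,\
  \dim\cK(\lambda,z)=\eta,\ Q\in\cK(\lambda,z)\}
  $$
  is a vector bundle over an open subset of $\cP$. It is irreducible of
  dimension $m+n\delta+\eta$. Let $\rho\geq1$ be the maximum on $\cI$
  of the rank of $Q$ over $\C(s)$. The permutations that commute with
  $j\mapsto j'$ act on $\cI$ and are transitive on the indices. Hence
  the maximum $\rho'$ of $\rank Q(\lambda_j)$ on $\cI$ is independent
  of $j$. Let $\cI^\circ$ be the dense open subset on which all these
  maxima are attained, and take $(\lambda,z,Q)\in\cI^\circ$.

  \emph{Step 1: factoring $Q$.} The column space of $Q$ over $\C(s)$ is
  the generic fibre of a subbundle $\cB$ of
  $\bigoplus_a\cO(\kappa_a-1)$ on ${\mathbb P}^1$. By Grothendieck's
  theorem $\cB\cong\bigoplus_{i=1}^\rho\cO(\beta_i)$. The inclusion is
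  a polynomial $n\times\rho$ matrix $P$ with
  \begin{equation}\label{P}
    \deg P_{ai}\leq\kappa_a-1-\beta_i .
  \end{equation}
  It has rank $\rho$ at every $s\in\C$, and
  $\diag(s^{1-\kappa_a})P\diag(s^{\beta_i})$ has rank $\rho$ at
  infinity. The columns of $Q$ and of $Q^*$ lie in the column space of
  $P$, so $Q=PTP^*$ for a unique rational matrix $T$, and
  $\det T\neq0$. Using local left inverses of $P$, at infinity as well,
  we see that $T$ is polynomial and
  \begin{equation}\label{T}
    T^*=\eps T,\qquad \deg T_{il}\leq\beta_i+\beta_l .
  \end{equation}

  \emph{Step 2: restrictions on the $\beta_i$.} Since $P^*$ has full
  row rank everywhere,
  \begin{equation}\label{zPT}
    z_jP(\lambda_j)T(\lambda_j)=0\qquad\text{for all }j.
  \end{equation}
  The $i$th column of $PT$ is nonzero, and its $a$th entry has degree
  at most $\kappa_a-1+\beta_i$. By \eqref{poised} this forces
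  $\beta_i\geq1$. Let $r_x$ be the number of $i$ with $\beta_i\geq x$.
  Then $r_0=r_1=\rho$. The columns of $P$ with $\beta_i\geq x$ are
  independent and vanish outside the first $n_x$ rows, so
  $r_x\leq n_x$. In particular
  $$
  \deg\det T\leq2\sum_i\beta_i=2\sum_{x\geq1}r_x<2\delta.
  $$
  Thus some $\lambda_j$ is not a multiple zero of $\det T$. As
  $Q(\lambda_j)$ and $T(\lambda_j)$ have the same rank, it follows that
  $\rho'\geq\rho-1$. On the other hand, \eqref{poised} applied to a
  column of $P$ gives an index $j$ with $z_jP(\lambda_j)\neq0$. For
  this index $T(\lambda_j)$ is singular by \eqref{zPT}. Hence
  $\rho'=\rho-1$. All $\lambda_j$ are therefore zeros of $\det T$, and
  $2\sum_{x\geq1}r_x\geq\delta$. So $r$ satisfies the hypotheses of
  Lemma~\ref{comb}.

  \emph{Step 3: counting parameters.} Only finitely many lists $\beta$
  occur. Fix one of them. By counting the triples $(a,i,x)$ with
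  $\beta_i\leq x<\kappa_a$, we find that the matrices $P$ with
  \eqref{P} form a space of dimension $\sum_{x\geq0}n_x(\rho-r_{x+1})$.
  In the same way $\mathrm{Aut}\,\cB$ has dimension
  $\sum_{x\geq0}r_x(\rho-r_{x+1})$. As in \eqref{block}, the matrices
  $T$ with \eqref{T} form a space of dimension
  $(\rho+\theta)\sum_{x\geq0}r_x-\binom{\rho+1}{2}$. The group
  $\mathrm{Aut}\,\cB$ acts freely by $(P,T)\mapsto(Pg^{-1},gTg^*)$ on
  the pairs with $P$ of full rank, and it preserves $PTP^*$. The
  matrices $Q$ that belong to $\beta$ therefore lie in a set of
  dimension at most
  $$
  \rho\delta-\sum_{x\geq0}(n_x-r_x)r_{x+1}+\theta\sum_{x\geq0}r_x
  -\binom{\rho+1}{2}=(\rho+\theta)\delta-\Phi(r).
  $$
  On $\cI^\circ$ the matrix $Q$ determines $\lambda$ up to finitely
  many choices, because its rank drops at each $\lambda_j$. It then
  confines each $z_j$ to a space of dimension $n-\rho+1$. For one of
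  the lists $\beta$ we thus have
  $$
  m+n\delta+\eta\leq(\rho+\theta)\delta-\Phi(r)+(n-\rho+1)\delta.
  $$
  Since $(1+\theta)\delta=2m$, this says $\eta\leq m-\Phi(r)$.
  Lemma~\ref{comb} completes the proof.
\end{proof}

\begin{thm}\label{first}
  For every $G\in\Sigma_\kappa$ the set of polynomials assignable by
  complex symmetric gains has dimension at most $\mu(\kappa)$. For a
  generic $G\in\Sigma_\kappa$ the dimension equals $\mu(\kappa)$.

  In particular, if
  \begin{equation}\label{assign}
    m\leq\binom{k+1}{2}+(k+\theta)(\kappa_{k+1}+\dots+\kappa_n),
    \qquad k=1,\dots,n,
  \end{equation}
  then a generic $G\in\Sigma_\kappa$ is generically pole assignable.
  Otherwise no $G\in\Sigma_\kappa$ is.
\end{thm}
\begin{proof}
  Let $r(G)$ be the rank of the Jacobian of $\chi_G$ at $0$. It takes
  its maximum on a nonempty open subset of $\Sigma_\kappa$. The systems
  with $\delta$ distinct poles form another open subset, which is
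  nonempty by Proposition~\ref{jac}(1). The two subsets meet, because
  $\Sigma_\kappa$ is irreducible. By Proposition~\ref{jac} and
  Lemma~\ref{interp} the maximum of $r$ is therefore $\mu(\kappa)$.
  The dimension of the image of $\chi_G$ is the largest rank of its
  Jacobian. The rank at $F$ is $r(G_F)$, and $G_F\in\Sigma_\kappa$.
  Both assertions follow.
\end{proof}

\begin{rem}
  Suppose the indices differ by at most one, and write $\delta=nh+c$
  with $0\leq c<n$. For $1\leq k<n$ we get
  $\mu_k\geq(k+\theta)(n-k)h+c\geq m$. Then \eqref{assign} reduces to
  the condition $m\leq\binom{n+1}{2}$ of~\cite{HRW}.
\end{rem}

\begin{rem}
  Let $\eps=1$. In the proof of Proposition~\ref{irred}, the real
  triples with $S$ positive definite and $\rank C=n$ give the systems
  with a real symmetric realization. They form an open subset of the
  real triples. This subset is nonempty, as is shown by the diagonal
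  transfer function with entries $\sum_{i=1}^{\kappa_a}1/(s+i)$. Hence
  $r(G)=\mu(\kappa)$ on an open dense part of it. For these systems the
  polynomials assignable by \emph{real} symmetric gains form a
  semialgebraic set of dimension $\mu(\kappa)$, which has interior
  points exactly when \eqref{assign} holds.
\end{rem}

We turn to the number of gains. It is governed by lower bounds for
$q_{n-l}$, the sum of the $l$ smallest indices. For $l=1,\dots,n-1$
these bounds are
\begin{equation}\label{landau}
  q_{n-l}\geq\begin{cases}
    l(l+1)/2&\text{in the symmetric case,}\\
    l(l+3)/2&\text{in the Hamiltonian case.}\end{cases}
\end{equation}

\begin{thm}\label{second}
  Let $m=\binom{n+1}{2}$, and count complex symmetric gains with
  multiplicity. If the inequalities \eqref{landau} hold, then for a
  generic $G\in\Sigma_\kappa$ every admissible polynomial is assigned
  by exactly $d(n)$ gains. If one of them fails, then for every
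  $G\in\Sigma_\kappa$ and every admissible polynomial there are fewer
  than $d(n)$ isolated gains.

  In the symmetric case \eqref{landau} holds if and only if
  $\kappa_1-1,\dots,\kappa_n-1$ is the score sequence of a tournament
  on $n$ vertices.
\end{thm}

Consider for example symmetric systems with $n=4$ and $\delta=10$,
where $d(4)=768$. There are nine index lists, and a generic system with
each of them behaves as follows.
\begin{center}
\begin{tabular}{l|c|c}
 indices $\kappa$ & $\mu(\kappa)$ & gains for generic poles\\ \hline
 $3322,\ 3331,\ 4222,\ 4321$ & $10$ & $768$\\
 $5221$ & $10$ & between $1$ and $767$\\
 $4411,\ 5311,\ 6211$ & $9$ & none\\
 $7111$ & $7$ & none
\end{tabular}
\end{center}

The remainder of the paper is devoted to the proof of
Theorem~\ref{second}. We use the compactification from~\cite{HRW}.
Denote the standard basis of the row space $\C^{2n}$ by
$e_1,\dots,e_n,f_1,\dots,f_n$, and let $\omega$ be the symplectic form
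$$
\omega\Bigl(\sum_a(x_ae_a+y_af_a),\sum_a(x'_ae_a+y'_af_a)\Bigr)
=\sum_a(x_ay'_a-y_ax'_a).
$$
The Lagrangian subspaces $W=\row[F_1\ F_2]$ form the smooth projective
variety $\LG(n)$. It has dimension $\binom{n+1}{2}$ and, in the
Pl\"ucker embedding, degree $d(n)$; see~\cite{HRW}. The polynomial
$$
\varphi_W(s)=\det\begin{bmatrix}D(s)&N(s)\\F_1&F_2\end{bmatrix}
$$
is linear in the Pl\"ucker coordinates of $W$. On the dense chart
$W=\row[F\ I]$, $F\in\sym$, it is a nonzero multiple of $\chi_G(F)$.
Outside this chart its degree is less than $\delta$. It always lies in
the $(m+1)$-dimensional span of the admissible polynomials.

\begin{defn}[\cite{HRW}]
  $G$ is \emph{degenerate} if $\varphi_W=0$ for some $W\in\LG(n)$, and
  \emph{nondegenerate} otherwise.
\end{defn}

As $\LG(n)$ is projective, nondegeneracy is a Zariski open condition on
transfer functions of degree $\delta$. We shall prove the following
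statement, in which the degree is unrestricted.

\begin{thm}\label{nondeg}
  $\Sigma_\kappa$ contains a nondegenerate system if and only if
  $m\geq\binom{n+1}{2}$ and the inequalities \eqref{landau} hold.
\end{thm}

Let $\cM$ be the $\C[s]$-module spanned by the rows of $[D\ N]$. The
symmetry $G=G^*$ is equivalent to
\begin{equation}\label{orth}
  \omega(v(s),v'(\eps s))=0\qquad\text{for all }v,v'\in\cM.
\end{equation}
Call $v\in\cM$ \emph{isotropic} if $v\neq0$ and $\omega(v(s),v(t))=0$
identically in $s$ and $t$. The next lemma adapts Wang's
construction~\cite{Wa} of dependent compensators from rows of small
degree.

\begin{lem}\label{iso}
  If $\cM$ contains an isotropic vector, then $G$ is degenerate. If $G$
  is degenerate, then $\cM$ contains an isotropic vector of degree at
  most $\delta/2$.
\end{lem}
\begin{proof}
  The coefficients of an isotropic vector $v$ lie in some Lagrangian
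  subspace $W$. Then $v(s)\in W\cap\row[D(s)\ N(s)]$ for all $s$, so
  $\varphi_W=0$.

  Conversely let $\varphi_W=0$. The rows of $[D\ N]$ span a subbundle
  $\cL\subset\cO^{2n}$ of degree $-\delta$ on ${\mathbb P}^1$. The form
  $\omega$ induces a map $\cL\to W^\vee\otimes\cO$. Its kernel $\cL_0$
  is the intersection of the sheaves $\cL$ and $W\otimes\cO$, and is a
  subbundle of both. Let $\cL_0$ have rank $c\geq1$ and degree $-b$. By
  \eqref{orth}, the image of $\cL$ annihilates the pullback of $\cL_0$
  under $s\mapsto\eps s$. This annihilator has rank $n-c$ and degree
  $-b$, and the sheaf $\cL/\cL_0$ of the same rank injects into it.
  Hence $b-\delta\leq-b$. A summand $\cO(-\nu)$ of $\cL_0$ now gives a
  nonzero vector of $\cM$ with values in $W$ and degree
  $\nu\leq b\leq\delta/2$.
\end{proof}

\begin{lem}\label{nec}
  If $G\in\Sigma_\kappa$ is nondegenerate, then $m\geq\binom{n+1}{2}$
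  and \eqref{landau} holds.
\end{lem}
\begin{proof}
  The first assertion is proved in~\cite{HRW}: the equation
  $\varphi_W=0$ amounts to $m+1$ linear conditions, and these have a
  solution on $\LG(n)$ if $m<\dim\LG(n)$.

  Put $\nu=l+1-\theta$ and let $v\in\cM$ have degree at most $\nu$. By
  \eqref{orth},
  $$
  \omega(v(s),v(t))=(s-\eps t)\Gamma(s,t),
  $$
  where $\Gamma$ has degree less than $\nu$ in each variable and
  $\Gamma(t,s)=\eps\Gamma(s,t)$. So $\Gamma=0$ is a system of
  $\binom{\nu+\theta}{2}=\binom{l+1}{2}$ homogeneous quadratic
  equations in $v$. The last $l$ rows of $[D\ N]$ generate a space of
  such vectors $v$ of dimension at least $l(\nu+1)-q_{n-l}$. By
  Lemma~\ref{iso} the equations have no nonzero solution. Therefore
  $l(\nu+1)-q_{n-l}\leq\binom{l+1}{2}$, which is \eqref{landau}.
\end{proof}

For $m\geq\binom{n+1}{2}$, let $\kappa^0$ be the list with sum $\delta$
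for which all of \eqref{landau} are equalities:
$$
\kappa^0=\begin{cases}
 \bigl(\delta-\binom n2,\ n-1,\dots,2,1\bigr)&\text{in the symmetric case,}\\[1mm]
 \bigl(\delta-\binom{n+1}2+1,\ n,\dots,3,2\bigr)&\text{in the Hamiltonian case.}
\end{cases}
$$
For symmetric systems with $\delta=\binom{n+1}{2}$, the following lemma
is the example of~\cite{HRW}.

\begin{lem}\label{example}
  If $m\geq\binom{n+1}{2}$, then $\Sigma_{\kappa^0}$ contains a
  nondegenerate system.
\end{lem}
\begin{proof}
  We begin with a test. Let $h_1,\dots,h_n$ be distinct positive
  integers and let $v=\sum_b(x_be_b+y_bf_b)$ be a polynomial vector.
  Suppose that for some integer $w$
  \begin{equation}\label{test}
    2\deg x_b\leq w+h_b,\qquad 2\deg y_b\leq w-h_b\qquad\text{for all }b,
  \end{equation}
  and that both are equalities for some $b=a$. In
  $$
  \omega(v(s),v(t))=\sum_b\bigl(x_b(s)y_b(t)-y_b(s)x_b(t)\bigr)
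  $$
  the monomial $s^{(w+h_a)/2}t^{(w-h_a)/2}$ occurs in $x_a(s)y_a(t)$
  and in no other product. So $v$ is not isotropic.

  In the symmetric case take $h_a=\kappa^0_a$ and $G=\diag(s^{-h_a})$.
  A nonzero $v=\sum g_a(s)(s^{h_a}e_a+f_a)$ satisfies the test with
  $w=\max(2\deg g_a+h_a)$. By Lemma~\ref{iso}, $G$ is nondegenerate.

  In the Hamiltonian case let $\ii=\sqrt{-1}$, and put
  $$
  p_a=s^ae_a+f_a,\qquad \tilde p_a=s^ae_a-f_a,\qquad
  u=\sum_{0\leq j<n/2}(-\ii s)^je_{2j+1}.
  $$
  For an integer $c\geq1$ define $v_1,\dots,v_n$ by
  $$
  v_1=p_1-(s+s^{2c})u,\qquad
  v_a=\begin{cases}p_a&a\text{ even},\\
    p_a+\ii s\,\tilde p_{a-2}&a\geq3\text{ odd}.\end{cases}
  $$
  Write $\langle v,v'\rangle=\omega(v(s),v'(-s))$. For even $a$ we have
  $\langle p_a,p_a\rangle=0$, and for odd $a$
  $$
  \langle p_a,p_a\rangle=2s^a=-\langle\tilde p_a,\tilde p_a\rangle,\qquad
  \langle p_a,\tilde p_a\rangle=\langle\tilde p_a,p_a\rangle=0.
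  $$
  Moreover $\langle u,u\rangle=0$,
  $\langle u,p_1\rangle=1=-\langle p_1,u\rangle$, and
  $\langle u,v_a\rangle=0$ for $a\geq2$. These identities give
  $\langle v_a,v_b\rangle=0$ for all $a,b$. The $f$-components of
  $v_1,\dots,v_n$ form a unitriangular matrix, so the vectors are
  independent at every $s\in\C$.

  Put $\tau=2+\dots+n=\binom{n+1}{2}-1$ and
  $V=v_2\wedge\dots\wedge v_n$. Then
  $$
  v_1\wedge V=(p_1-su)\wedge V-s^{2c}\,u\wedge V.
  $$
  Both $(p_1-su)\wedge V$ and $u\wedge V$ have degree at most
  $\tau+n<n(n+1)$. Also $u\wedge V\neq0$, since $u$ is nonzero and has
  no $f$-components. Let $b$ be the degree of $u\wedge V$, and take $c$
  so large that $\delta_c:=2c+b\geq n(n+1)$. Then $v_1\wedge V$ has
  degree $\delta_c$.

  Replace $v_1$ by a vector of least degree in
  $v_1+\sum_{a\geq2}\C[s]v_a$. Its degree is at least
  $\delta_c-\tau>n$. By minimality its leading coefficient is
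  independent of $e_2,\dots,e_n$, the leading coefficients of
  $v_2,\dots,v_n$. The matrix with rows $v_a$ is now row reduced, with
  row degrees $\delta_c-\tau,2,\dots,n$. Its leading coefficients span
  a Lagrangian subspace, because $\langle v_a,v_b\rangle=0$. Apply a
  constant symplectic transformation that moves this subspace to
  $\row[I\ 0]$. The matrix becomes a left coprime pair $[D\ N]$ for
  which $G=D^{-1}N$ is strictly proper and Hamiltonian of McMillan
  degree $\delta_c$. In particular $\delta_c$ is even. Hence $b$ is
  even and we can choose $c$ with $\delta_c=\delta$. Then
  $G\in\Sigma_{\kappa^0}$.

  The transformation preserves isotropy, so we may test nondegeneracy
  on the vectors $v_a$. As $\deg v_1=\delta-\tau>\delta/2$, a nonzero
  vector of degree at most $\delta/2$ in their span has the form
  $v=\sum_{a\geq2}g_a(s)v_a$. Put $g_a=0$ for $a=1$ and for $a>n$. The
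  components of $v$ are $x_a=s^ag_a$, $y_a=g_a$ for even $a$, and
  $$
  x_a=s^a(g_a+\ii s\,g_{a+2}),\qquad y_a=g_a-\ii s\,g_{a+2}
  $$
  for odd $a$. Thus \eqref{test} holds with $h_a=a$ and
  $w=\max(2\deg g_a+a)$, with equalities at the largest $a$ that
  attains the maximum. So $v$ is not isotropic, and $G$ is
  nondegenerate by Lemma~\ref{iso}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nondeg}]
  Necessity is Lemma~\ref{nec}. For sufficiency, note that
  \eqref{landau} says
  $\kappa_1+\dots+\kappa_k\leq\kappa^0_1+\dots+\kappa^0_k$ for all $k$,
  with equality for $k=n$. Under this condition every neighbourhood of
  an observable pair with indices $\kappa^0$ contains an observable
  pair with indices $\kappa$. This is the closure relation for
  Brunovsky classes~\cite{HM,GHZ}.

  By Lemma~\ref{example} and the irreducibility of $\Sigma_{\kappa^0}$,
  there is a nondegenerate system
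  $C(sI-\Lambda)^{-1}S^{-t}C^t\in\Sigma_{\kappa^0}$ in which $\Lambda$
  is diagonal with distinct entries and $S$ is as in \eqref{real}.
  Choose $(C',A')$ close to $(C,\Lambda)$ with indices $\kappa$. No
  column of $C$ vanishes, so the map that sends a $\delta\times n$
  matrix $L$ to the eigenvalues of $\Lambda+LC$ is a submersion at
  $L=0$. By the implicit function theorem there is a small $L$ such
  that $A'+LC'$ has the same eigenvalues as $\Lambda$. These are
  distinct, so $A'+LC'=U\Lambda U^{-1}$ with $U$ close to $I$. Output
  injection and similarity preserve the indices. Hence, with $C''=C'U$,
  the system $C''(sI-\Lambda)^{-1}S^{-t}(C'')^t$ lies in
  $\Sigma_\kappa$. It is nondegenerate if the perturbation is small
  enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
  Fix $G\in\Sigma_\kappa$ and an admissible $\varphi$. The condition
  $\varphi_W\in\C\varphi$ defines the intersection $Z$ of $\LG(n)$ with
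  $m=\dim\LG(n)$ hyperplanes. The part of $Z$ in the chart $\sym$ is
  the fibre $\chi_G^{-1}(\varphi)$. The remaining points of $Z$ are
  exactly the $W$ with $\varphi_W=0$.

  If \eqref{landau} holds, a generic $G\in\Sigma_\kappa$ is
  nondegenerate by Theorem~\ref{nondeg}. Then $Z$ is both projective
  and affine, hence finite. As in~\cite{HRW}, B\'ezout's theorem gives
  $d(n)$ gains.

  If \eqref{landau} fails, every $G\in\Sigma_\kappa$ is degenerate, so
  $Z$ has an irreducible component that is not an isolated point of the
  fibre. The refined B\'ezout theorem \cite[Sections 7.1, 12.2 and
  12.3]{Fu} writes $d(n)$ as a sum of positive contributions of
  subvarieties of $Z$. Every irreducible component of $Z$ is among
  these subvarieties, and an isolated point contributes its
  multiplicity. The isolated gains therefore account for less than
  $d(n)$.

  Finally, by Landau's theorem~\cite{La}, $n$ nonnegative integers with
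  sum $\binom n2$ are the scores of a tournament if and only if the $l$
  smallest of them have sum at least $\binom l2$ for every $l$. In the
  symmetric case the integers $\kappa_a-1$ have sum $\binom n2$, and
  Landau's condition for them is \eqref{landau}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} F.~M. Brasch and J.~B. Pearson. Pole placement using
  dynamic compensators. \emph{IEEE Trans. Automat. Control},
  15:34--43, 1970.

\bibitem{BB} R.~W. Brockett and C.~I. Byrnes. Multivariable Nyquist
  criteria, root loci and pole placement: a geometric viewpoint.
  \emph{IEEE Trans. Automat. Control}, 26:271--284, 1981.

\bibitem{CH} I.~Choe and G.~H. Hitching. Lagrangian subbundles of
  symplectic bundles over a curve. \emph{Math. Proc. Cambridge Philos.
  Soc.}, 153:193--214, 2012.

\bibitem{Fu} W.~Fulton. \emph{Intersection Theory}. Springer, 1984.

\bibitem{GHZ} J.~M. Gracia, I.~de Hoyos, and I.~Zaballa. Perturbation
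  of linear control systems. \emph{Linear Algebra Appl.},
  121:353--383, 1989.

\bibitem{HM} M.~Hazewinkel and C.~F. Martin. Representations of the
  symmetric group, the specialization order, systems and Grassmann
  manifolds. \emph{Enseign. Math.}, 29:53--87, 1983.

\bibitem{HRW} U.~Helmke, J.~Rosenthal, and X.~Wang. Output feedback
  pole assignment for transfer functions with symmetries. \emph{SIAM J.
  Control Optim.}, 45:1898--1914, 2006.

\bibitem{HS} C.~J. Hillar and F.~Sottile. Complex static skew-symmetric
  output feedback control. \emph{SIAM J. Control Optim.}, 51, 2013.
  arXiv:1111.3501.

\bibitem{Ka} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{Ki} H.~Kimura. A further result on the problem of pole
  assignment by output feedback. \emph{IEEE Trans. Automat. Control},
  22:458--463, 1977.

\bibitem{La} H.~G. Landau. On dominance relations and the structure of
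  animal societies III. The condition for a score structure.
  \emph{Bull. Math. Biophys.}, 15:143--148, 1953.

\bibitem{LK} J.~Leventides and N.~Karcanias. The pole placement map,
  its properties, and relationships to system invariants. \emph{IEEE
  Trans. Automat. Control}, 38:1266--1270, 1993.

\bibitem{MaH} R.~Mahony and U.~Helmke. System assignment and pole
  placement for symmetric realisations. \emph{J. Math. Systems Estim.
  Control}, 8:321--352, 1998.

\bibitem{MH} C.~F. Martin and R.~Hermann. Applications of algebraic
  geometry to systems theory: the McMillan degree and Kronecker indices
  of transfer functions as topological and holomorphic system
  invariants. \emph{SIAM J. Control Optim.}, 16:743--755, 1978.

\bibitem{RS} J.~Rosenthal and F.~Sottile. Some remarks on real and
  complex output feedback. \emph{Systems Control Lett.}, 33:73--80,
  1998.

\bibitem{Sch} A.~Schofield. General representations of quivers.
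  \emph{Proc. London Math. Soc.}, 65:46--64, 1992.

\bibitem{Wa} X.~Wang. Pole placement by static output feedback.
  \emph{J. Math. Systems Estim. Control}, 2:205--218, 1992.

\end{thebibliography}
\end{document}
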